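\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{Do High-Dimensional Predictors Determine the Projection\\ in Covariance Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized covariance regression estimates a projection of a multivariate outcome together with a sparse log-linear model for the projected variance. Its theory treats the projection as known. We ask which projection the method selects when predictors outnumber subjects. For Gaussian predictors and common eigenvectors we find three phases, with sharp boundaries. Below an explicit penalty level, the criterion is unbounded and no estimator exists. At small penalties above that level, the method selects the most heteroscedastic eigenvector, whether or not it is related to the predictors. The usual tuning falls in this range, and there pure-noise predictors lead to the same projection. The predictors take over only at a larger penalty, governed by the number of subjects and not by the total number of observations. We obtain the exact selection rule, allowing far more outcomes than observations per subject. We also show that, in a correctly specified model, the joint estimator can miss the known-projection rate for the coefficients at every value of the penalty.
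\end{abstract}

\section{Introduction}

Suppose that subject $i=1,\dots,n$ contributes predictors $x_i\in\R^q$ and $T$ outcome vectors $y_{it}\in\R^p$. Given the predictors and positive definite matrices $\Sigma_i$, the outcomes are independent, with $y_{it}\sim N(0,\Sigma_i)$. Write $M=nT$, $S_i=T^{-1}\sum_ty_{it}y_{it}^\top$ and $H=n^{-1}\sum_iS_i$. The model of Zhao et al.\ (2021a) posits a projection $\gamma$ with
\begin{equation}\label{model}
\log(\gamma^\top\Sigma_i\gamma)=\alpha+x_i^\top\beta .
\end{equation}
For $q>n$, He, Zou and Zhao (2024) estimate the parameters by solving
\begin{equation}\label{obj}
\min_{\alpha,\beta,\gamma}\ \frac1n\sum_{i=1}^n\Big\{\alpha+x_i^\top\beta+\gamma^\top S_i\gamma\,e^{-\alpha-x_i^\top\beta}\Big\}+\lambda\|\beta\|_1
\quad\text{subject to }\gamma^\top H\gamma=1 .
\end{equation}
We take equal series lengths and leave the intercept unpenalized. In neuroimaging, $\hat\gamma$ is read as a brain network associated with the predictors. This paper asks when that reading is justified.

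Earlier results do not settle the question. He et al.\ (2024) take $\lambda\asymp\sqrt{\log q/M}$ and give the rate $\sqrt{s\log q/M}$ for an $s$-sparse $\beta$, with the true $\gamma$ supplied. Zhao et al.\ (2021a) treat fixed $q$. Zhao et al.\ (2021b) regard the unpenalized problem as ill-posed when $p>T$. They shrink each $S_i$ and study consistency for $p=O(T)$, starting from the eigenvectors of $H$. Later work develops multilevel versions (Green et al., 2026) and other models for high-dimensional covariance regression (Kim and Zhang, 2026). We know of no analysis of the global minimizer of \eqref{obj}.

Our tools have several sources. The duality between $\ell_1$ penalties and relaxed maximum entropy is developed by Dud\'ik et al.\ (2007), and the dual variables resemble the balancing weights of Hainmueller (2012). The inequality of Gordon (1985) is a standard route to sharp results for convex estimators (Thrampoulidis et al., 2015; Zhou et al., 2022). It has been applied to $\ell_1$ margins (Liang and Sur, 2022; Stojanovic et al., 2022) and to projection pursuit (Montanari and Zhou, 2022). The $\ell_1$ cost of interpolating noise is studied by Wojtaszczyk (2010), Li and Wei (2021) and Wang et al.\ (2022). Cand\`es and Sur (2020) find the existence threshold of logistic regression, and Correia et al.\ (2019) discuss nonexistence in gamma regression with zero responses. Problem \eqref{obj} differs from these regression problems because it also chooses its response, and with it the positions of the zeros.

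We obtain three results.
\begin{itemize}
\item \textbf{Existence.} We characterize the critical penalty for \eqref{obj} to have a solution and find its asymptotic value. With the tuning above, $q=n^\rho$ for some $\rho>1$, and $p\gg T\gg1$, the estimator ceases to exist when $p$ is an explicit multiple of $n$.
\item \textbf{Selection.} We determine which eigenvector is selected, for $p$ as large as $M^{1-\eps}$. At the tuning above, the method ranks eigenvectors by the \emph{total} variance of their log-eigenvalues, whereas the low-dimensional method ranks them by the \emph{explained} variance. We give the whole transition between these rules.
\item \textbf{Coefficients.} In a model satisfying \eqref{model}, the error of $\hat\beta$ is at least of order $\sqrt{s/n}$ for all $\lambda$ simultaneously, however fast $T$ grows.
\end{itemize}

Section~\ref{sec:ex} treats existence, Section~\ref{sec:est} treats the projection and the coefficients, and Section~\ref{sec:dis} discusses the scope of the results. The remaining proofs are in the Appendix.

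\section{Existence}\label{sec:ex}

\subsection{Method}

For $u,v\in\R^n$, let $\bar u$ be the mean, $\ip uv=u^\top v/n$ and $\|u\|_n^2=\ip uu$. Let $X$ have rows $x_i^\top$, and let $\tilde X$ be $X$ with centered columns. Put $z_i(\gamma)=\gamma^\top S_i\gamma$ and $\pi(\gamma)=z(\gamma)/\bar z(\gamma)$. Minimizing over $\alpha$ turns the criterion in \eqref{obj} into $1+F(\gamma,\beta)$, where
\[
F(\gamma,\beta)=\log\Big\{\frac1n\sum_i\pi_i(\gamma)e^{-(\tilde X\beta)_i}\Big\}+\lambda\|\beta\|_1 .
\]
Thus $\hat\gamma$ maximizes $D_\lambda(\gamma)=-\inf_\beta F(\gamma,\beta)$.

A \emph{weight} is a vector $w\ge0$ with $\bar w=1$. Write $\KL(w,\pi)=n^{-1}\sum_iw_i\log(w_i/\pi_i)$. Call $\|X^\top(w-1)\|_\infty/n$ the \emph{imbalance} of $w$, and let $W_\lambda$ be the set of weights with imbalance at most $\lambda$. Assume $p\le M$, and define
\[
k=\Big\lfloor\frac{p-1}T\Big\rfloor,\qquad
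\lambda_*=\max_{|I|=k}\ \min_{w:\,w_I=0}\frac{\|X^\top(w-1)\|_\infty}n=\max_{\|\beta\|_1\le1}(\tilde X\beta)_{(k+1)} .
\]
The subscript denotes the $(k+1)$th smallest entry, and the two expressions agree by the minimax theorem. If $p\le T$, then $\lambda_*=0$.

\begin{prop}\label{prop:dual}
Almost surely, the following hold.
\begin{enumerate}[(1)]
\item $D_\lambda(\gamma)=\min_{w\in W_\lambda}\KL(w,\pi(\gamma))$ for every $\gamma\ne0$.
\item Problem \eqref{obj} has a solution if $\lambda>\lambda_*$, and is unbounded below if $\lambda<\lambda_*$.
\end{enumerate}
\end{prop}

In this form the outcomes enter only through $\pi(\gamma)$, and the predictors only through the polytope $W_\lambda$.

\subsection{Asymptotic properties}

Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We use the design of the simulations in He et al.\ (2024).
\begin{itemize}
\item[(B1)] (Gaussian predictors) The $x_i$ are independent $N(0,I_q)$, with $q/n\to\delta\in(1,\infty]$ and $\log q=o(n)$.
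\end{itemize}
Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\psi(a)=\E(|G|-a)_+^2$ and
\[
\tau_n=\begin{cases}\inf\big\{a/\sqrt{1-\delta\psi(a)}:\ a>0,\ \delta\psi(a)<1\big\},&\delta<\infty,\\[2pt] \sqrt{2\log(q/n)},&\delta=\infty.\end{cases}
\]
For $0<\kappa<1/2$, let $\zeta=\Phi^{-1}(\kappa)$. The tangent to $\Phi$ at $\zeta$ meets the graph again at a unique $\theta>|\zeta|$. Define $c(\kappa)>0$ by
\[
1+c(\kappa)^2=\theta\Big/\int_\zeta^\theta(\theta-t)\varphi(t)\,dt .
\]

\begin{thm}\label{thm:exist}
Assume (B1).
\begin{enumerate}[(1)]
\item If $1\le k=o(n)$, then $\lambda_*=\{1+o_P(1)\}\,\tau_n\sqrt k/n$.
\item If $k/n\to\kappa\in(0,1/2)$ and $\delta=\infty$, then $\lambda_*=\{c(\kappa)+o_P(1)\}\,\tau_n/\sqrt n$.
\item If $k/n\to\kappa\in(1/2,1)$, then $\lambda_*=\Phi^{-1}(\kappa)+o_P(1)$.
\end{enumerate}
\end{thm}

No structure on the $\Sigma_i$ is needed. Take $\lambda=A\sqrt{\log q/M}$ and $T\ll p\ll M$. By part (1), the estimator exists below, and fails to exist above, the sharp threshold
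\[
p=A^2n\log q/\tau_n^2 .
\]
For $q=n^\rho$ this is $p=A^2\rho n/\{2(\rho-1)\}$, which does not grow with $T$. By part (3), no vanishing penalty gives a solution when $p/M$ tends to a limit in $(1/2,1)$.

\section{Estimation}\label{sec:est}

\subsection{Method}

To see what the criterion rewards, we give each eigenvalue an explained and an unexplained part. Throughout, $K>1$ is a constant.
\begin{itemize}
\item[(B2)] (Common eigenvectors) $\Sigma_i=\sum_{j=1}^pe^{h_{ij}}\gamma_j\gamma_j^\top$, where the $\gamma_j$ are orthonormal and
\[
h_{ij}=\alpha_j+x_i^\top\beta_j+\sigma_j\xi_{ij},\qquad |\alpha_j|,\ \|\beta_j\|_2,\ \sigma_j\in[0,K].
\]
The vectors $(\xi_{i1},\dots,\xi_{ip})$ are i.i.d., are independent of $X$, and have standard normal marginals.
\end{itemize}
Component $j$ satisfies \eqref{model} when $\sigma_j=0$. For fixed $q$ and $\lambda=0$, the population value of $D_\lambda(\gamma_j)$ is $\sup_\beta(\beta^\top\beta_j-\|\beta\|_2^2/2)=\|\beta_j\|_2^2/2$. So the low-dimensional method gives no credit for unexplained variation.

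When $q>n$ it does receive credit, in an amount that depends on the rescaled penalty
\[
\ell_n=\sqrt n\,\lambda/\tau_n .
\]
For $\ell,\nu\ge0$ and $\delta<\infty$, put $\Theta_\ell(\nu)=\{\delta\,\E(\nu|G|-\ell\tau_n)_+^2\}^{1/2}$. For $\delta=\infty$, put $\Theta_\ell(\nu)=0$ if $\nu\le\ell$ and $\Theta_\ell(\nu)=\infty$ otherwise. Let $\xi$ and $G$ be independent standard normals. Call a square integrable $U\ge0$ with $\E U=1$ \emph{admissible} if
\[
\E(UG)+\Theta_\ell(\sd U)\le0 .
\]
Define
\[
Q_\ell(\sigma)=\inf_{U\text{ admissible}}\mathcal E_\sigma(U),\qquad
\mathcal E_\sigma(U)=\E(U\log U-\sigma U\xi)+\sigma^2/2 .
\]
Here $\mathcal E_\sigma(U)\ge0$ is the relative entropy of the density $U$ with respect to $e^{\sigma\xi-\sigma^2/2}$. When $\delta=\infty$, replacing $U$ by $\E(U\mid\xi)$ shows that the constraint may be simplified to $\sd U\le\ell$. In that case $Q_\ell(\sigma)=0$ once $\ell^2\ge e^{\sigma^2}-1$. For every $\delta$, the function $\ell\mapsto Q_\ell(\sigma)$ is convex and falls continuously from $\sigma^2/2$ to $0$ (Lemma~\ref{lem:Q}).

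\subsection{Asymptotic properties}

\begin{itemize}
\item[(B3)] (Dimensions and sparsity) $T\to\infty$, $T\le n^K$, $p\le M^{1-1/K}$ and $\max_j\|\beta_j\|_1=o(\sqrt n/\tau_n)$.
\end{itemize}
The last condition holds for $s$-sparse coefficients with $s\log q=o(n)$.

\begin{thm}\label{thm:select}
Assume (B1)--(B3), $\ell_n\to\ell\in[0,\infty)$, and $\ell_n^2\ge(1+\eps_0)p/M$ for some $\eps_0>0$. Put
\[
J_j=\tfrac12\|\beta_j\|_2^2+Q_\ell(\sigma_j),\qquad J_{\max}=\max_jJ_j .
\]
Then \eqref{obj} has a solution whp. Uniformly over its solutions, $D_\lambda(\hat\gamma)=J_{\max}+o_P(1)$ and
\[
\sum_{j=1}^p\frac{(\hat\gamma^\top\gamma_j)^2}{\|\hat\gamma\|_2^2}\,(J_{\max}-J_j)=o_P(1).
\]
\end{thm}

The lower bound on $\ell_n$ is sharp when $p/T\to\infty$, because Theorem~\ref{thm:exist} rules out a solution if $\ell_n^2\le(1-\eps_0)p/M$. Thus singular $S_i$ do not affect the selection once the penalty clears the existence threshold.

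Say that component $j$ is \emph{selected} if $|\hat\gamma^\top\gamma_j|/\|\hat\gamma\|_2\to1$ in probability. The following case has exactly one component that obeys the model.
\begin{itemize}
\item[(B4)] (One related component) $p\ge2$, $\sigma_1=0$ and $\|\beta_1\|_2=b$, while $\beta_j=0$ and $\sigma_j=\sigma$ for $j\ge2$. The constants satisfy $0<b<\sigma$.
\end{itemize}

\begin{cor}\label{cor}
Assume the conditions of Theorem~\ref{thm:select}.
\begin{enumerate}[(1)]
\item If $\ell=0$ and one component maximizes $\|\beta_j\|_2^2+\sigma_j^2$ by a fixed margin, it is selected. It is still selected if \eqref{obj} is solved with $X$ replaced by an independent copy.
\item If one component maximizes $\|\beta_j\|_2^2$ by a fixed margin, it is selected for all sufficiently large $\ell$. When $\delta=\infty$, it suffices that $\ell^2\ge\max_je^{\sigma_j^2}-1$.
\item Under (B4), the equation $Q_\ell(\sigma)=b^2/2$ has a unique root $\ell_c>0$. The cosine $|\hat\gamma^\top\gamma_1|/\|\hat\gamma\|_2$ tends in probability to $0$ if $\ell<\ell_c$, and to $1$ if $\ell>\ell_c$.
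\end{enumerate}
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:select} with Lemma~\ref{lem:Q}. Relative to an independent copy of $X$, the outcomes satisfy (B2) with zero slopes and unexplained variances $\|\beta_j\|_2^2+\sigma_j^2$.
\end{proof}

The tuning $\lambda=A\sqrt{\log q/M}$ has $\ell_n^2=A^2\log q/(T\tau_n^2)$. It therefore gives $\ell=0$ whenever $q\ge n^{1+\eps}$ or $T\gg\log q$. In the first of these cases, reaching $\ell_c$ requires a penalty larger by a factor of order $\sqrt T$. The next theorem shows that the resulting shrinkage is too large for the known-projection rate.

\begin{thm}\label{thm:coef}
Assume (B1), (B2) and (B4), with $p$ fixed and $T\to\infty$ at any rate. Let $\beta_1$ have $s$ nonzero entries of equal magnitude, where $s\log q\le n$. There is $c>0$ such that whp, for every $\lambda>0$ and every solution of \eqref{obj},
\[
\|\tilde X(\hat\beta-\beta_1)\|_n\ge c\,\tau_n\sqrt{s/n},\qquad \|\hat\beta-\beta_1\|_2\ge c\sqrt{s/n}.
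\]
\end{thm}

The second bound exceeds $\sqrt{s\log q/M}$ by a factor of order $\sqrt{T/\log q}$. It holds for all $\lambda$ on a single event, so it covers cross-validation and even oracle tuning.

\subsection{Extension}

The predictors also drop out at small penalties without normality or common eigenvectors. Define
\[
B(\gamma)=\log\bar z(\gamma)-\frac1n\sum_i\log z_i(\gamma),\qquad
r(X)=\min_{\|v\|_2=1,\ \bar v=0}\|X^\top v\|_\infty .
\]
Up to scaling, $B$ is Bartlett's statistic for equality of the projected variances, and it does not involve $X$. Related contrasts are used in unsupervised source separation (Pham and Cardoso, 2001).

\begin{prop}\label{prop:any}
For any data with $r(X)>0$, and any $\gamma$ with all $z_i(\gamma)>0$,
\[
0\le B(\gamma)-D_\lambda(\gamma)\le\frac{\sqrt n\,\lambda}{r(X)}\,\big\|\log z(\gamma)-\overline{\log z(\gamma)}\big\|_n .
\]
\end{prop}

\begin{proof}
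We have $\KL(w,\pi(\gamma))=B(\gamma)+\overline{w\log w}-\ip{w-1}{\log z(\gamma)}$. Take $w=1$ for the first inequality. For the second, use $\overline{w\log w}\ge0$ and
\begin{equation}\label{ball}
\|w-1\|_n\le\sqrt n\,\lambda/r(X)\qquad\text{for all }w\in W_\lambda,
\end{equation}
which follows from the definition of $r(X)$.
\end{proof}

The quantity $r(X)$ is at least $q^{-1/2}$ times the $n$th singular value of $X$, and it cannot decrease when columns are added. By Bai and Yin (1993), it is bounded away from zero whp for bounded, standardized i.i.d.\ predictors with $q\ge(1+\eps)n$. At the usual tuning, the factor $\sqrt n\lambda/r(X)$ is then $O(\sqrt{\log q/T})$.

\section{Discussion}\label{sec:dis}

The penalty in \eqref{obj} has two tasks. Along a correct projection, it must suppress sampling noise of order $T^{-1/2}$. Along a competing projection, it must suppress between-subject variation of order one. A value chosen for the first task is too small for the second. This suggests tuning the projection and the coefficients separately, and refitting with independent noise predictors before interpreting $\hat\gamma$.

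Our results do not conflict with the numerical findings of He et al.\ (2024). In their simulations the active components are also the most variable, so the two rankings agree. Their application has $q<n$ and lies outside (B1).

We have analyzed the global minimizer, that is, the leading component. A related component with a low score $J_j$ may still be found after others are removed, and we have not studied that procedure or local minima. The sharp constants are proved only for independent Gaussian predictors. The existence threshold at $\kappa=1/2$, and for $0<\kappa<1/2$ with finite $\delta$, remains open.

\appendix
\section*{Appendix}
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Proposition~\ref{prop:dual}}

Write $\eta=\tilde X\beta$. The Gibbs variational formula gives
\[
F(\gamma,\beta)=\max_w\big\{-\beta^\top X^\top(w-1)/n-\KL(w,\pi(\gamma))+\lambda\|\beta\|_1\big\},
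\]
where $w$ ranges over the compact set of weights supported within the support of $\pi(\gamma)$. The minimax theorem lets us take the infimum over $\beta$ first. It equals $-\KL(w,\pi(\gamma))$ if $w\in W_\lambda$, and $-\infty$ otherwise. This proves (1), which is a deterministic identity.

Almost surely, any $p$ of the $y_{it}$ are linearly independent. Since $kT<p\le(k+1)T$, the vector $z(\gamma)$ has at most $k$ zeros, and any $k$ entries can be made to vanish. Suppose $\lambda<\lambda_*$. Choose $\beta$ attaining $\lambda_*$, and choose $\gamma$ so that $z(\gamma)$ vanishes at the $k$ smallest entries of $\eta$. Then $F(\gamma,t\beta)\le t(\lambda-\lambda_*)\to-\infty$ as $t\to\infty$.

Suppose $\lambda>\lambda_*$. By compactness, $\pi_{(k+1)}(\gamma)\ge\pi_0>0$ on the constraint set. Among the $k+1$ smallest entries of $\eta$, one therefore has $\pi_i(\gamma)\ge\pi_0$. Hence $F\ge\log(\pi_0/n)+(\lambda-\lambda_*)\|\beta\|_1$, and the minimum is attained. \qed

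\subsection{The geometry of $W_\lambda$}

Assume (B1). Let $g\sim N(0,I_n)$ be independent of the data, and put $\omega_n(a)=\{q\psi(a)/n\}^{1/2}$. We have $P(|G|>a+1)\le\psi(a)\le4\varphi(a)/a^3$. Consequently,
\begin{equation}\label{omega}
\text{if }\delta=\infty,\quad\omega_n(\tau_n)\to0\quad\text{and}\quad\omega_n(c\tau_n)\to\infty\ \text{ for }0<c<1.
\end{equation}

In the next lemma $\eps>0$ is fixed. The other inputs may depend on $n$, and the sets may also depend on randomness independent of $(X,g)$.

\begin{lem}\label{lem:gordon}
(i) Let $\mathcal F$ be a finite family of compact convex subsets of $\{\|v\|_n\le\nu\}$, and let $a,t\ge0$. Suppose that whp
\[
\max_{\mathcal C\in\mathcal F}\min_{v\in\mathcal C}\ip vg/\nu+\omega_n(a)\le t-\eps .
\]
Then whp every $\mathcal C\in\mathcal F$ contains a $v$ with $\|X^\top v\|_\infty/n\le\nu(a/\sqrt n+t)$.

(ii) Let $\mathcal V$ be a compact set of nonzero vectors. Let $a(\cdot)\ge0$ be continuous on $\mathcal V$, and constant if $\delta=\infty$. Suppose that whp
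\[
\min_{v\in\mathcal V}\big\{\ip vg/\|v\|_n+\omega_n(a(v))\big\}\ge\eps .
\]
Then whp $\|X^\top v\|_\infty>a(v)\|v\|_2$ for all $v\in\mathcal V$.
\end{lem}

\begin{proof}
We use the following theorem of Gordon (1985). Let $Y_{ij}$ and $Y'_{ij}$ be centered Gaussian arrays with equal variances. Suppose that $\E Y_{ij}Y_{il}\le\E Y'_{ij}Y'_{il}$, and that $\E Y_{ij}Y_{ml}\ge\E Y'_{ij}Y'_{ml}$ for $i\ne m$. Then, for any constants $c_{ij}$, the variable $\max_i\min_j(Y_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(Y'_{ij}+c_{ij})$. Compact index sets are handled by finite approximation.

Take $Y=u^\top X\beta+g_0$ and $Y'=u^\top g+\beta^\top g'$, where $g_0\sim N(0,1)$ and $g'\sim N(0,I_q)$ are independent of the rest. The covariance of $Y$ minus that of $Y'$ is $(1-u^\top u')(1-\beta^\top\beta')$. This is nonnegative on the unit balls, and it vanishes when $\beta=\beta'$ is a unit vector or $u=u'$ is a unit vector.

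Put $N(a)=\|(|g'|-a)_+\|_2=\max_{\|\beta\|_2\le1}(\beta^\top g'-a\|\beta\|_1)$. This is a $1$-Lipschitz function of $g'$ with second moment $n\omega_n(a)^2$. Hence $N(a)/\sqrt n=\omega_n(a)+o_P(1)$. For finite $\delta$, monotonicity makes this uniform in $a\ge0$.

For (i), put $u=v/(\nu\sqrt n)$. Take $(\mathcal C,\beta)$ with $\|\beta\|_2=1$ as the outer index, $v\in\mathcal C$ as the inner index, and $-a\|\beta\|_1$ as the constant. We find that whp, for all $\mathcal C$ and $\beta$,
\[
\min_{v\in\mathcal C}u^\top X\beta\le a\|\beta\|_1+\sqrt n\,t\|\beta\|_2\le(a+\sqrt n\,t)\|\beta\|_1 .
\]
Now apply the minimax theorem to $\mathcal C$ and the $\ell_1$ ball.

For (ii), put $u=v/\|v\|_2$. Take $v$ as the outer index, $\|\beta\|_2\le1$ as the inner index, and $a(v)\|\beta\|_1$ as the constant. The comparison variable is $\max_v\{u^\top g-N(a(v))\}$. By the symmetry of $g$, it is at most $-\eps\sqrt n/2$ whp. So whp each $v$ has a $\beta$ with $u^\top X\beta+a(v)\|\beta\|_1<0$.
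\end{proof}

The next lemma is a dual form of known bounds for $\ell_1$ interpolation. We include its short proof.

\begin{lem}\label{lem:radius}
(i) For some $c>0$, $r(X)\ge c\tau_n$ whp. If $\delta=\infty$, any $c<1$ works.

(ii) For a deterministic unit vector $f$ and $0<c<1$, whp $\|X^\top v\|_\infty\ge c\tau_n|f^\top v|$ for all $v$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:gordon}(ii) on the whole unit sphere with $a=c\tau_n$. Since $\|g\|_n\to1$, it suffices that $\liminf\omega_n(c\tau_n)>1$. This holds by \eqref{omega} if $\delta=\infty$, and for small $c$ if $1<\delta<\infty$. This proves (i), and also (ii) when $\delta=\infty$.

For finite $\delta$, take $a(v)=c\tau_ny$, where $y=|f^\top v|$. Uniformly in unit $v$, we have $v^\top g/\sqrt n\ge-\sqrt{1-y^2}-o_P(1)$. By compactness, it remains to check that $\delta\psi(c\tau_ny)>1-y^2$ on $[0,1]$. This is clear at $y=0$. A failure at $y>0$ would give $\tau_n\le c\tau_ny/y$, by the definition of $\tau_n$.
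\end{proof}

\begin{lem}\label{lem:delete}
Let $0\le m=o(n)$ and $\eps>0$. Whp, for every $I$ with $|I|\le m$ there is a weight $w\le2$ with $w_I=0$, $\|w-1\|_n\le C\sqrt{m/n}$ and imbalance at most $(1+\eps)\tau_n\sqrt m/n$.
\end{lem}

\begin{proof}
We may assume $|I|=m\ge1$. Put $\mu=\sqrt{m/n}$, and fix $\rho>0$ and $\rho'>\sqrt{1+\rho^2}$. Define
\[
\mathcal C_I=\{v:\ \bar v=0,\ v_I=-1,\ \|v\|_\infty\le1,\ \|v\|_n\le\rho'\mu\}.
\]
Let $\hat g$ be $g$ clipped at $\pm\mu^{-1/2}$. Set $v_i=-1$ on $I$ and $v_i=c_I-\rho\mu\hat g_i$ off $I$, with $c_I$ chosen so that $\bar v=0$. Uniform integrability gives $\max_I\|g1_I\|_n=o_P(1)$. Hence, uniformly in $I$,
\[
c_I=o_P(\mu),\qquad\|v\|_n^2=\mu^2\{1+\rho^2+o_P(1)\},\qquad\ip vg=-\mu\{\rho+o_P(1)\}.
\]
In the last expression, the coordinates in $I$ contribute at most $\mu\|g1_I\|_n$. So whp $v\in\mathcal C_I$ for every $I$.

If $\limsup\omega_n(a)<\rho/\rho'$, Lemma~\ref{lem:gordon}(i) with $t=0$ gives weights in $1+\mathcal C_I$ with imbalance at most $\rho'a\sqrt m/n$. For $\delta=\infty$, take $a=\tau_n$, $\rho$ near $0$ and $\rho'$ near $1$. For finite $\delta$, take $a$ nearly optimal in the definition of $\tau_n$, and put $\omega=\sqrt{\delta\psi(a)}$. Then take $\rho$ slightly above $\omega/\sqrt{1-\omega^2}$ and $\rho'$ slightly above $\sqrt{1+\rho^2}$. In both cases $\rho'a\le(1+\eps)\tau_n$.
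\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

(1) Lemma~\ref{lem:delete} gives the upper bound. For the lower bound, fix $I$ and apply Lemma~\ref{lem:radius}(ii) with $f=1_I/\sqrt k$. If $w_I=0$, then $|f^\top(w-1)|=\sqrt k$.

(2) Put $m_l(y)=\int_\zeta^y(y-t)^l\varphi(t)\,dt$. Integration by parts gives
\[
ym_1(y)-m_2(y)=\int_\zeta^y(y-t)t\varphi(t)\,dt=\int_\zeta^y\{\varphi(\zeta)-\varphi(t)\}\,dt .
\]
This is negative for $\zeta<y<\theta$ and vanishes at $y=\theta$. At $\theta$ we therefore have $m_2/m_1^2=\theta^2/m_2=1+c(\kappa)^2$.

For the upper bound, let $\mathcal C_I$ consist of the vectors $w-1$, where $w$ is a weight with $w_I=0$ and $\|w-1\|_n\le c(\kappa)+\eps$. First let $I$ index the $k$ smallest $g_i$. Take $w_i\propto(y-g_i)_+$ off $I$, with $y$ slightly below $\theta$. Then $w-1\in\mathcal C_I$ whp, and $\ip{w-1}g$ tends to a negative constant. For any other $I$, assign the same weights, in the same order, to the ordered $g_i$ outside $I$. Each weight then multiplies a value that is no larger than before. Lemma~\ref{lem:gordon}(i), with $a=\tau_n$ and $t=0$, gives $\lambda_*\le\{c(\kappa)+\eps\}\tau_n/\sqrt n$ whp. In particular, $\lambda_*=o_P(1)$.

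For the lower bound, let $I$ index the $k$ smallest entries of the first column $X_1$. Let $w$ vanish on $I$ and have imbalance at most $\lambda_*$. Then
\[
\theta+o_P(1)=\ip w{\theta-X_1}\le\|w\|_n\|(\theta-X_1)_+1_{I^c}\|_n=\|w\|_n\{m_2(\theta)^{1/2}+o_P(1)\}.
\]
Hence $\|w-1\|_n\ge c(\kappa)-o_P(1)$. Now use \eqref{ball} and Lemma~\ref{lem:radius}(i).

(3) Taking $\beta$ to be the first coordinate vector gives the lower bound. For the upper bound, fix a large $\nu$, and let $\mathcal C_I$ consist of the $w-1$ for weights $w\le\nu$ with $w_I=0$. Equal weights on the $\lceil n/\nu\rceil$ smallest $g_i$ outside $I$ give $\ip{w-1}g\le\Phi^{-1}(\kappa+1/\nu)+o_P(1)$, uniformly in $I$. Apply Lemma~\ref{lem:gordon}(i) with $a=\sqrt{2\log q}=o(\sqrt n)$, for which $\omega_n(a)\to0$. This gives $\lambda_*\le\Phi^{-1}(\kappa+1/\nu)+o_P(1)$. Let $\nu\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

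Call an admissible $U$ \emph{strict} if $\E(UG)+\Theta_\ell(\nu)<0$ for some $\nu>\sd U$.

\begin{lem}\label{lem:Q}
(i) The function $\ell\mapsto Q_\ell(\sigma)$ is convex, continuous and nonincreasing. Moreover, $Q_0(\sigma)=\sigma^2/2$, and $\sup_{0\le\sigma\le K}Q_\ell(\sigma)\to0$ as $\ell\to\infty$.

(ii) Let $\ell,\eps>0$. There are finitely many bounded strict variables $u(\xi,G)$ such that, for each $\sigma\in[0,K]$, one of them has $\mathcal E_\sigma\le Q_\ell(\sigma)+\eps/2$.

(iii) Let $\ell,\eps>0$. There is $c>0$ such that, for all $\sigma\in[0,K]$ and all square integrable $U\ge0$ with mean one,
\[
\mathcal E_\sigma(U)\le Q_\ell(\sigma)-\eps/2\quad\Longrightarrow\quad\E(UG)+\Theta_\ell(\sd U)\ge c .
\]
\end{lem}

\begin{proof}
Every admissible $U$ has $\sd U\le C\ell$. This is immediate if $\delta=\infty$. Otherwise it follows from $\sqrt\delta(\sd U-\ell\tau_n)\le\Theta_\ell(\sd U)\le\sd U$. Hence $\sigma^2/2-C\sigma\ell\le Q_\ell(\sigma)\le\sigma^2/2$. It also follows that $\mathcal E_\sigma(U)$ is Lipschitz in $\sigma\in[0,K]$, uniformly over admissible $U$.

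The objective is convex. The constraint is jointly convex in $(U,\ell)$ and relaxes as $\ell$ grows. Any proper mixture of $e^{\sigma\xi-\sigma^2/2}$ and $1-\operatorname{sign}G$ is admissible for large $\ell$, so $Q_\ell(\sigma)\to0$. Dini's theorem gives uniformity, and (i) follows.

If $\ell>0$, then $\Theta_\ell(\nu)=o(\nu)$ as $\nu\to0$. So $U_0=1-t\operatorname{sign}G$ is strict for small $t>0$. For (ii), take a nearly optimal $U$ and replace it by $\E(U\mid\xi,G)$. Mix in a small amount of $U_0$ to make it strict, then truncate at a high level and renormalize. A finite grid of values of $\sigma$ suffices, by the Lipschitz property. For (iii), a variable violating the constraint by less than $c$ becomes admissible after mixing in an $O(c)$ fraction of $U_0$. This raises $\mathcal E_\sigma$ by at most $O(c)$, which contradicts the definition of $Q_\ell$ for small $c$.
\end{proof}

The next lemma controls the sampling noise in all directions at once. Put $R_i(\gamma)=\gamma^\top S_i\gamma/\gamma^\top\Sigma_i\gamma$ and $\bar\Sigma=n^{-1}\sum_i\Sigma_i$.

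\begin{lem}\label{lem:noise}
Assume (B1)--(B3). For each $\eps>0$ there is $C_0$ such that the following hold uniformly over $\gamma\ne0$, with $I(\gamma)=\{i:R_i(\gamma)<M^{-C_0}\}$.
\begin{enumerate}[(i)]
\item $|I(\gamma)|\le(1+\eps)p/T$ whp.
\item $n^{-1}\sum_{i\notin I(\gamma)}\{-\log R_i(\gamma)\}_+=o_P(1)$.
\item $\gamma^\top H\gamma/\gamma^\top\bar\Sigma\gamma=1+o_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Whp $\max|h_{ij}|\le C\sqrt{\log M}$. Condition on such $h_{ij}$. Then all eigenvalues of all $\Sigma_i$ lie in $[1/L,L]$, where $L=M^{o(1)}$, and whp $\max\|y_{it}\|_2\le M$. It suffices to consider unit $\gamma$. The sphere has a $\vartheta$-net with at most $(3/\vartheta)^p$ points.

(i) Put $m=\lfloor(1+\eps)p/T\rfloor+1$ and $\vartheta=M^{-C_0/2}$. If $|I(\gamma)|\ge m$, the nearest net point $\gamma'$ satisfies $|y_{it}^\top\gamma'|\le2M\vartheta$ for all $mT$ observations of some $m$ subjects. For fixed $\gamma'$, these events are independent, each with probability at most $2M^2\vartheta$. Since $mT\ge(1+\eps)p$, the union bound is
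\[
n^m(3/\vartheta)^p(2M^2\vartheta)^{mT}\le\{6M^3\vartheta^{\eps/(1+\eps)}\}^{mT},
\]
which tends to zero for large $C_0$.

(ii) For fixed $\gamma$, the $TR_i(\gamma)$ are independent $\chi^2_T$ variables. Put $V_i=(-\log R_i)_+$ and $\Lambda(t)=e^{-t}-1+t$. The Chernoff bound $P(V_i\ge t)\le e^{-T\Lambda(t)/2}$ implies $\E e^{T\Lambda(V_i)/4}\le2$. By the convexity of $\Lambda$,
\[
P(\bar V\ge t)\le2^ne^{-M\Lambda(t)/4}.
\]
Since $n+p\log M=o(M)$, we obtain $\bar V=o_P(1)$ uniformly on an $M^{-C_1}$-net, for any fixed $C_1$. Each $R_i$ is Lipschitz on the sphere with constant $M^{O(1)}$. For large $C_1$ and $i\notin I(\gamma)$, the value $\log R_i(\gamma)$ is therefore within $o(1)$ of its value at the nearest net point.

(iii) Bernstein's inequality on a $1/4$-net gives $\|H-\bar\Sigma\|_{\rm op}=O_P(L\sqrt{p/M})=o_P(1/L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
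The hypothesis says that $\lambda\ge\sqrt{1+\eps_0}\,\tau_n\sqrt{p/T}/n$, and $k\le p/T=o(n)$. So a solution exists whp, by Proposition~\ref{prop:dual} and Lemma~\ref{lem:delete}.

All averages over $i$ used below have i.i.d.\ terms with uniformly bounded moments of every order. Since $p\le n^{K+1}$, Rosenthal's inequality shows that they concentrate uniformly in $j$. Write $\xi_j=(\xi_{ij})_i$, let $\pi^j$ be the weight proportional to $(e^{h_{ij}})_i$, and put
\[
\Psi_j(w)=\overline{w\log w}-\sigma_j\ip w{\xi_j}+\sigma_j^2/2 .
\]
For $w\in W_\lambda$ we have $|\ip w{X\beta_j}|\le|\bar x^\top\beta_j|+\lambda\|\beta_j\|_1=o_P(1)$. Hence, uniformly in $j$ and $w\in W_\lambda$,
\begin{equation}\label{split}
\KL(w,\pi^j)=\tfrac12\|\beta_j\|_2^2+\Psi_j(w)+o_P(1).
\end{equation}

\emph{Step 1: weights that avoid any small set of subjects.} Fix $\eps>0$ and put $m=\lfloor(1+\eps_0/2)p/T\rfloor$. We claim that whp, for every $j$ and every $|I|\le m$, there is $w^{j,I}\in W_\lambda$ with
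\begin{equation}\label{good}
w^{j,I}\le C_\eps,\qquad w^{j,I}_I=0,\qquad\Psi_j(w^{j,I})\le Q_\ell(\sigma_j)+\eps .
\end{equation}
If $\ell=0$, use the weights of Lemma~\ref{lem:delete}, with a tolerance small enough that they lie in $W_\lambda$. They satisfy $\|w-1\|_n\to0$, so $\Psi_j(w)=\sigma_j^2/2+o_P(1)$.

If $\ell>0$, group the indices $j$ by the function $u$ assigned to $\sigma_j$ in Lemma~\ref{lem:Q}(ii), and treat one group at a time. Choose $\nu$ as in the definition of strictness, with $\nu<\ell$ if $\delta=\infty$. Let $\mathcal C_{j,I}$ consist of the $w-1$ for weights satisfying \eqref{good} and $\|w-1\|_n\le\nu$, where $C_\eps\ge2\sup u$. These sets are compact, convex and independent of $X$.

Consider the weight $w_i\propto u(\xi_{ij},g_i)1\{i\notin I\}$. By the Cauchy--Schwarz inequality, deleting $o(n)$ terms changes each relevant average by $o_P(1)$, uniformly in $j$ and $I$. So whp $w-1\in\mathcal C_{j,I}$ for all $j$ and $I$, and $\ip{w-1}g=\E\{u(\xi,G)G\}+o_P(1)$. With $a=\sqrt n\lambda/\nu$, we have $\nu\omega_n(a)\to\Theta_\ell(\nu)$, using \eqref{omega} if $\delta=\infty$. Strictness gives the hypothesis of Lemma~\ref{lem:gordon}(i) with $t=0$, and the claim follows.

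\emph{Step 2: upper bound.} Put $\varrho_j(\gamma)=(\gamma^\top\gamma_j)^2\,\gamma_j^\top\bar\Sigma\gamma_j/\gamma^\top\bar\Sigma\gamma$. These numbers sum to one, and
\[
\pi_i(\gamma)=R_i(\gamma)\,\frac{\gamma^\top\bar\Sigma\gamma}{\gamma^\top H\gamma}\sum_j\varrho_j(\gamma)\pi_i^j .
\]
Apply Lemma~\ref{lem:noise} with $\eps_0/2$, so that $|I(\gamma)|\le m$. The weight $w=\sum_j\varrho_j(\gamma)w^{j,I(\gamma)}$ belongs to $W_\lambda$, is at most $C_\eps$, and vanishes on $I(\gamma)$. Parts (ii) and (iii) of that lemma, the joint convexity of $\KL$, and \eqref{split} give, uniformly in $\gamma$,
\begin{equation}\label{upper}
D_\lambda(\gamma)\le\KL\Big(w,\sum_j\varrho_j(\gamma)\pi^j\Big)+o_P(1)\le\sum_j\varrho_j(\gamma)J_j+\eps+o_P(1).
\end{equation}

\emph{Step 3: lower bound.} Fix $j$ with $J_j=J_{\max}$. By \eqref{ball} and Lemma~\ref{lem:radius}, whp $\|w-1\|_n\le C\ell_n\le C'$ on $W_\lambda$. Also $\|\log R(\gamma_j)\|_n=o_P(1)$. Thus \eqref{split} remains true with $\pi(\gamma_j)$ in place of $\pi^j$. To obtain $D_\lambda(\gamma_j)\ge J_{\max}-o_P(1)$, it suffices to show that
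\begin{equation}\label{lower}
\min_{w\in W_\lambda}\Psi_j(w)\ge Q_\ell(\sigma_j)-\eps\quad\text{whp}.
\end{equation}
This is immediate if $\ell=0$.

Let $\ell>0$. The empirical law of $(\xi_{ij},g_i)$ converges in probability to that of $(\xi,G)$ in quadratic Wasserstein distance. Realize an optimal coupling through a uniform random index $\iota$, and associate $U=w_\iota$ with each weight $w$. Uniformly over $\|w-1\|_n\le C'$,
\[
\sd U=\|w-1\|_n,\qquad\mathcal E_{\sigma_j}(U)=\Psi_j(w)+o_P(1),\qquad\E(UG)=\ip{w-1}g+o_P(1).
\]
If $\delta=\infty$, then $\sd U\le\ell+o_P(1)$ on $W_\lambda$. Mixing in an $o_P(1)$ fraction of the constant $1$ makes $\sd U\le\ell$, which gives \eqref{lower}.

If $\delta<\infty$, let $\mathcal V$ consist of the $w-1$ for weights with $\|w-1\|_n\le C'$ and $\Psi_j(w)\le Q_\ell(\sigma_j)-\eps$. This set is compact and independent of $X$. By Lemma~\ref{lem:Q}(iii), whp $\ip vg+\Theta_\ell(\|v\|_n)\ge c/2$ on $\mathcal V$. In particular, $0\notin\mathcal V$ whp. Put $a(v)=\sqrt n\lambda/\|v\|_n$. Then $\|v\|_n\omega_n(a(v))=\Theta_\ell(\|v\|_n)+o(1)$ uniformly. Lemma~\ref{lem:gordon}(ii) gives $\|X^\top v\|_\infty>n\lambda$ on $\mathcal V$ whp, which proves \eqref{lower}.

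Finally, $D_\lambda(\hat\gamma)\ge D_\lambda(\gamma_j)$, and $\eps$ is arbitrary. With \eqref{upper}, this gives $D_\lambda(\hat\gamma)=J_{\max}+o_P(1)$ and $\sum_l\varrho_l(\hat\gamma)(J_{\max}-J_l)=o_P(1)$. The eigenvalues of $\bar\Sigma$ lie between positive constants whp, so $\varrho_l(\hat\gamma)\ge c(\hat\gamma^\top\gamma_l)^2/\|\hat\gamma\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coef}}

Eventually $p\le T$, so solutions exist for every $\lambda>0$. None of the events or remainder bounds below depends on $\lambda$. Put
\[
\eta=\tilde X\beta_1,\quad\hat\eta=\tilde X\hat\beta,\quad d=\|\hat\eta-\eta\|_n,\quad z_i=z_i(\hat\gamma),\quad Z=\frac1n\sum_iz_ie^{-\hat\eta_i}.
\]
Work in the basis $(\gamma_j)$, and let $\mu_j=\E e^{h_{ij}}$. The law of large numbers gives
\[
H=\operatorname{diag}(\mu_j)+o_P(1),\qquad
\frac1n\sum_ie^{-\eta_i}S_i=\operatorname{diag}(\mu_1e^{-b^2/2},\mu_2e^{b^2/2},\dots,\mu_pe^{b^2/2})+o_P(1).
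\]
Hence whp $\|\hat\gamma\|_2\le C$, $z_i\le C\operatorname{tr}S_i$ and $n^{-1}\sum_iz_i^2e^{4|\eta_i|}\le C$. The convexity of the exponential and the Cauchy--Schwarz inequality give
\begin{equation}\label{Z}
Z\ge\frac1n\sum_iz_ie^{-\eta_i}\{1-(\hat\eta_i-\eta_i)\}\ge e^{-b^2/2}-Cd-o_P(1).
\end{equation}
Since $\tau_n^2s/n$ is bounded, the first claim holds whenever $d$ exceeds a positive constant.

\emph{Small penalties.} We have $B(\gamma_2)=\sigma^2/2+o_P(1)$, and the empirical standard deviation of $\log z(\gamma_2)$ tends to $\sigma$. By Proposition~\ref{prop:any} and Lemma~\ref{lem:radius}, there is $c_1>0$ such that whp $D_\lambda(\gamma_2)\ge(\sigma^2+b^2)/4$ for all $\lambda\le c_1\tau_n/\sqrt n$. For these $\lambda$,
\[
\log Z\le F(\hat\gamma,\hat\beta)\le-(\sigma^2+b^2)/4<-b^2/2 .
\]
So \eqref{Z} forces $d\ge c$.

\emph{Large penalties.} Let $\lambda>c_1\tau_n/\sqrt n$. We may assume that $d$ is below a small constant, so that $Z\ge c$ and $\ip{\hat\eta}\eta\ge b^2/2$. Bernstein's inequality gives, whp,
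\[
\|\tilde X^\top\eta\|_\infty/n\le\|\beta_1\|_\infty+C\sqrt{\log q/n}\le C/\sqrt s .
\]
By H\"older's inequality, $\|\hat\beta\|_1\ge c\sqrt s$. The derivative of $t\mapsto F(\hat\gamma,t\hat\beta)$ vanishes at $t=1$. With $f(t)=te^{-t}$, this reads
\[
\lambda\|\hat\beta\|_1Z=\frac1n\sum_iz_if(\hat\eta_i).
\]
We have $f'\ge-1$ everywhere, and $f'\le e^{2|t_0|}$ on $[t_0,\infty)$. Thus $f(t)\le f(t_0)+e^{2|t_0|}|t-t_0|$ for all $t$ and $t_0$. It follows that
\[
c\lambda\sqrt s\le\hat\gamma^\top\Delta\hat\gamma+Cd,\qquad\Delta=\frac1n\sum_if(\eta_i)S_i .
\]
Because $\bar\eta=0$,
\[
\Delta_{11}=e^{\alpha_1+\bar x^\top\beta_1}\,\frac1n\sum_i\eta_i\{R_i(\gamma_1)-1\}=O_P(M^{-1/2}).
\]
Given $X$ and the $\xi_{ij}$, the off-diagonal entries of $\Delta$ have mean zero and variance $O_P(1/M)$. For $j\ge2$, $\Delta_{jj}=-\mu_jb^2e^{b^2/2}+o_P(1)$, which is negative whp. Therefore $\hat\gamma^\top\Delta\hat\gamma\le O_P(M^{-1/2})=o_P(n^{-1/2})$, and $d\ge c\tau_n\sqrt{s/n}$.

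\emph{Coefficient error.} We use the general-position argument for the lasso (Tibshirani, 2013). Let $w$ be the weight proportional to $(z_ie^{-\hat\eta_i})_i$. Optimality implies $|X_l^\top(w-1)|=n\lambda$ for each column $X_l$ with $\hat\beta_l\ne0$. Almost surely, no $n+1$ distinct columns lie on an affine hyperplane of $\R^n$, whatever their signs. So $\hat\beta$ has at most $n$ nonzero entries, and $\hat\beta-\beta_1$ has at most $2n$.

For a fixed set $S$ of at most $2n$ columns, $P(\|X_S\|_{\rm op}>3\sqrt n+t)\le e^{-t^2/2}$. There are at most $e^{Cn\tau_n^2}$ such sets. A union bound gives $d\le C\tau_n\|\hat\beta-\beta_1\|_2$ whp, which proves the second claim. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z.\,D. and Yin, Y.\,Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann.\ Probab.} 21.

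Cand\`es, E.\,J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann.\ Statist.} 48.

Correia, S., Guimar\~aes, P. and Zylkin, T. (2019). Verifying the existence of maximum likelihood estimates for generalized linear models. arXiv:1903.01633.

Dud\'ik, M., Phillips, S.\,J. and Schapire, R.\,E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{J.\ Mach.\ Learn.\ Res.} 8.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J.\ Math.} 50.

Green, M.\,M., Luo, X., Caffo, B.\,S. and Zhao, Y. (2026). Multilevel regression modeling of covariance matrix outcomes. arXiv:2605.05371.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20.

He, Y., Zou, C. and Zhao, Y. (2024). Covariance regression with high-dimensional predictors. arXiv:2404.06701.

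Kim, R. and Zhang, E.\,J. (2026). A covariate-dependent Cholesky decomposition for high-dimensional covariance regression. arXiv:2604.07547.

Li, Y. and Wei, Y. (2021). Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.

Liang, T. and Sur, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. \emph{Ann.\ Statist.} 50.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans.\ Signal Process.} 49.

Stojanovic, S., Donhauser, K. and Yang, F. (2022). Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}.

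Tibshirani, R.\,J. (2013). The lasso problem and uniqueness. \emph{Electron.\ J.\ Stat.} 7.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found.\ Comput.\ Math.} 10.

Zhao, Y., Wang, B., Mostofsky, S.\,H., Caffo, B.\,S. and Luo, X. (2021a). Covariate assisted principal regression for covariance matrix outcomes. \emph{Biostatistics} 22.

Zhao, Y., Caffo, B.\,S. and Luo, X. (2021b). Principal regression for high dimensional covariance matrices. \emph{Electron.\ J.\ Stat.} 15.

Zhou, L., Koehler, F., Sur, P., Sutherland, D.\,J. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. \emph{NeurIPS}.

\endgroup
\end{document}
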